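# A short proof of optimal neural network approximation on sets with low intrinsic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagler and Langer (2026) showed that fully connected ReLU networks of width $O(N)$ and depth $O(L+L\sqrt{\log L/\log N})$ approximate $s$-Hölder functions on $d$-dimensional sets with uniform error $O((NL)^{-2s/d})$. We give a short, self-contained proof, valid for every smoothness and every ratio of width to depth, with all parameters in $[-1,1]$. The main step is an elementary memorization argument. Each label is stored as the distance from its input to a finite set, and this set is generated by iterating a sawtooth map. The proof needs no digit extraction, equality tests, general interpolation theorem, or median smoothing.

## 1. Introduction

High-dimensional data often concentrate near a set of much lower dimension. The size of a neural network that approximates a smooth function on such data should then be governed by the dimension of this set. Nakada and Imaizumi (2020) confirmed this for wide, sparse networks and sets with low Minkowski dimension. Nagler and Langer (2026, Theorem 3.1) obtained the optimal size for fully connected networks with flexible width and depth. Their results on compositional models and regression rest on this theorem.

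The difficulty is to store Taylor coefficients at about $N^2L^2$ irregularly placed grid points in a network that may have far fewer parameters. Following Vardi et al. (2022), Nagler and Langer pack inputs and labels into digit strings, decode the strings, and search for a matching input. They import a projection lemma from Park et al. (2021), interpolation and digit extraction networks from Ou et al. (2024), and monomial networks and median smoothing from Lu et al. (2021).

Two later papers are closely related. Yang and Yang (2026) determine width–depth trade-offs for memorization. They also use interpolation, bit extraction, and matching, and their theorem does not bound the parameters. Nagler (2026) simplifies several standard components and proves a sharper rate on the full cube. That construction extracts digits of finite differences along a complete grid, and its theorem does not address low-dimensional sets.

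This paper simplifies the argument in two places.

- **Memorization by distances and orbits.** We solve the point fitting problem with two explicit formulas (Proposition 3.3). One selects a starting value, and the other measures the distance from the input to the orbit of that value.
- **A direct passage to uniform approximation.** The sawtooth that generates the orbits also locates grid points and computes products. A single max–min formula handles the cell boundaries. This proves Theorem 3.1 without quoting any result about neural networks.

## 2. Preliminaries

**Definition 2.1 (Fully connected networks).** Let $\sigma(u)=\max\{u,0\}$ act componentwise. The class $\mathcal F(N,L,B)$ consists of all maps $\Lambda_k\circ\sigma\circ\cdots\circ\sigma\circ\Lambda_0$ with $k\le L$, where the $\Lambda_i$ are affine, each layer has at most $N$ neurons, and all weights and biases lie in $[-B,B]$.

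**Definition 2.2 (Hölder smooth functions).** Let $S\subset\mathbb R^D$ be a compact box with nonempty interior and let $s,C>0$. A function $f$ belongs to $\mathcal H_s(S,C)$ if $|\partial^{\boldsymbol\alpha}f|\le C$ on $S$ for $|\boldsymbol\alpha|\le\lfloor s\rfloor$, and
$$|\partial^{\boldsymbol\alpha}f(\mathbf x)-\partial^{\boldsymbol\alpha}f(\mathbf z)|\le C\|\mathbf x-\mathbf z\|_\infty^{s-\lfloor s\rfloor}\qquad\text{for }|\boldsymbol\alpha|=\lfloor s\rfloor,\ \mathbf x\ne\mathbf z .$$

Nagler and Langer do not list the sup-norms of order $\lfloor s\rfloor$. For $s\ge1$, the mean value theorem bounds these in terms of their other conditions. For $s<1$, a bound on $|f|$ is implicit, since a given class $\mathcal F(N,L,B)$ cannot approximate arbitrarily large constants. Besides bounded derivatives, we only use Taylor's estimate
$$\Big|f(\mathbf x)-\sum_{|\boldsymbol\alpha|\le\lfloor s\rfloor}\frac{\partial^{\boldsymbol\alpha}f(\mathbf z)}{\boldsymbol\alpha!}(\mathbf x-\mathbf z)^{\boldsymbol\alpha}\Big|\lesssim\|\mathbf x-\mathbf z\|_\infty^s,\qquad \mathbf x,\mathbf z\in S.\tag{1}$$

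**Definition 2.3 (Covering number and Minkowski dimension).** For bounded $\mathcal M\subset\mathbb R^D$, let $\mathcal N(h,\mathcal M)$ be the least number of sup-norm balls of radius $h$ that cover $\mathcal M$. Set
$$\dim_M(\mathcal M)=\limsup_{h\to0}\frac{\log\mathcal N(h,\mathcal M)}{\log(1/h)}.$$

**Notation.** The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide constants that may depend on $D,s,d,C,S$ and on the constants in the hypotheses. They never depend on $\varepsilon,N,L$, or otherwise on $f$ and $\mathcal M$. Following Nagler and Langer, $\phi\in\widetilde{\mathcal F}(N,L,B)$ means that $\phi\in\mathcal F(cN,cL,B^c)$ for such a constant $c$. The *sawtooth* is
$$T(u)=\operatorname{dist}(u,2\mathbb Z).$$

## 3. Approximation on sets with low Minkowski dimension

### 3.1 Main result

**Theorem 3.1 (Nagler and Langer, 2026).** *Let $\varepsilon,s,d>0$, $f\in\mathcal H_s(S,C)$, and $\mathcal M\subseteq S$ with $\mathcal N(\varepsilon^{1/s},\mathcal M)\lesssim\varepsilon^{-d/s}$. For all integers $N\ge2$ and $L\ge1$ with $N^2L^2\asymp\varepsilon^{-d/s}$, some network*
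$$\phi\in\widetilde{\mathcal F}\big(N,\ L+L\sqrt{\log L/\log N},\ 1\big)\qquad\text{satisfies}\qquad\sup_{\mathbf x\in\mathcal M}|f(\mathbf x)-\phi(\mathbf x)|\lesssim\varepsilon .$$
*Consequently, if $\mathcal N(h,\mathcal M)\lesssim h^{-d}$ for all $h\in(0,1]$, the error is $O((NL)^{-2s/d})$ for all $N\ge2$ and $L\ge1$.*

As in the original, the covering assumption in the first assertion concerns a single scale. The condition $N\ge2$ only ensures that the depth is defined. For the unit cube, $C=1$, and $d\ge1$, our constants depend only on $D$, $s$, and the constants in the hypotheses. The original statement allows parameters of size $N^c$. The bound $1$ comes from a known rescaling device (Ou et al., 2024; Nagler, 2026) and takes no extra work.

### 3.2 The covering assumption

Nagler and Langer state the last assertion under the condition $\dim_M(\mathcal M)=d$, and their proof uses this condition in the form $\mathcal N(h,\mathcal M)\lesssim h^{-d}$. That bound holds for compact smooth $d$-dimensional manifolds, and for any bounded set when $d>\dim_M(\mathcal M)$. It is the necessary reading, because the assertion can fail under the limsup condition alone, already for $d=L=1$.

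**Proposition 3.2.** *The set $\mathcal M=[0,1]\times\{e^{-\sqrt n}:n\in\mathbb N\}$ has $\dim_M(\mathcal M)=1$. There is no constant $c$ such that, for all $N\ge2$, every $f\in\mathcal H_s([0,1]^2,1)$ is within $cN^{-2s}$ on $\mathcal M$ of a network in $\mathcal F(cN,c,N^c)$.*

This observation plays no part in the proof of Theorem 3.1.

### 3.3 Outline and main tool for the proof of Theorem 3.1

We use Taylor polynomials on a grid of mesh about $\varepsilon^{1/s}$. Only $O(N^2L^2)$ grid points are close to $\mathcal M$. Numbering the whole grid lexicographically and rescaling turns them into a separated subset of $[0,1]$. The next result stores their coefficients.

**Proposition 3.3.** *Let $N\ge2$ and $q\ge1$ be integers and put $\delta=N^{-q}$. Let $A\subset[0,1-\delta]$ consist of $J\ge1$ points at mutual distance at least $\delta$, and let $y:A\to[0,1]$. Then there is a network*
$$\mu\in\widetilde{\mathcal F}\big(N,\ q+\sqrt{Jq}/N,\ 1\big)\qquad\text{with}\qquad|\mu(t)-y(t)|\le2\delta\quad\text{for all }t\in A.$$
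*The hidden constant is absolute.*

The proof combines three observations.

1. *A label is a distance.* Place a mark at $t+\delta y(t)/2$ for each $t\in A$. The distance from $t$ to the nearest mark is $\delta y(t)/2$.
2. *A list of marks is an orbit.* Any finite sequence in $[0,1]$ is followed, to within $\delta^2$, by an orbit of $u\mapsto T(u/\delta^2)$. One starting value therefore represents a whole block of inputs together with their labels.
3. *Starting values are easy to select.* Arrange them in a table with $N$ rows. Two layers identify the row, and each further stage of constant depth examines $N$ of its entries.

*Differences to previous proof strategies.* Sorting the inputs and packing each block into a few parameters is the plan of Vardi et al. (2022), and our blocks have the same order of size as those of Nagler and Langer. Their construction must recover digits exactly and then test for a match. The distance to a set is 1-Lipschitz in the points of the set, so approximate marks suffice here, and one minimum performs both the search and the readout. Table 1 lists what is replaced.

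| Task | Nagler and Langer (2026) | This paper |
|---|---|---|
| Pass to one dimension | Projection lemma | Lexicographic index |
| Store and unpack a block | Two ternary codes and digit extraction | One sawtooth orbit |
| Return the label | Equality tests and gated sums | Minimum in (5) |
| Select the block | Bounded-weight interpolation theorem | Formula (6) |
| Locate a grid point | Step networks from the same theorem | Shifted sawtooth |
| Treat cell boundaries | Iterated median smoothing | Formula (3) |

*Table 1: Components of the two proofs.*

Several ingredients are classical. The second observation is the shadowing argument of symbolic dynamics. Piantadosi (2018) used chaotic orbits to fit data with one parameter, and the idea is a continuous relative of bit extraction (Bartlett et al., 1998). Sawtooth networks appear in Telgarsky (2016). Our products use the squaring construction of Yarotsky (2017), which Lu et al. (2021) extended to general width. Selection in two levels appears in Yun et al. (2019), and spreading a wide layer over many narrow ones in Shen et al. (2020). Shifted subgrids are used by Yarotsky (2018) and Kohler and Langer (2021). We are not aware of an earlier use of the first observation, or of its combination with the second.

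## 4. Discussion

The proof gives a simple account of the depth in Theorem 3.1. Generating one mark takes $O(q)$ layers, where $q\asymp\log(NL)/\log N$. A network of width $O(N)$ and depth $O(\ell)$ can select among $N^2\ell$ starting values and follow the chosen orbit for $\ell/q$ steps. It thus stores $N^2\ell^2/q$ labels, and storing $N^2L^2$ labels takes $\ell\asymp L\sqrt q$.

We have not optimized the dependence on the ambient dimension, which is exponential, as it is in the original proof. The compositional and statistical results of Nagler and Langer use Theorem 3.1 only through its statement, so the present construction can be substituted there.

## Appendix A. Proofs of the main results

Fix $N\ge2$. A map has *cost* $O(\ell)$ on a set if it agrees there with a network in $\widetilde{\mathcal F}(N,\ell,1)$. Four elementary rules control the cost.

*Identity.* Since $u=\sigma(u)-\sigma(-u)$, two neurons carry a value through a layer. Likewise, $|u|=\sigma(u)+\sigma(-u)$, $\min\{u,v\}=u-\sigma(u-v)$, and $\max\{u,v\}=u+\sigma(v-u)$ have cost $O(1)$.

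*Parallelization.* After padding with identity layers, networks can run side by side, and their widths add. We apply this to $O(1)$ networks of width $O(N)$, or to $O(N)$ networks of width $O(1)$.

*Composition.* Joining networks through an identity layer preserves the parameter bound. Hence $k$ successive stages have cost $O(k\ell)$ if each has cost $O(\ell)$ and passes on $O(N)$ values, with uniform constants.

*Scaling.* A real-valued affine function with coefficients bounded by $N^\ell$, $\ell\in\mathbb N$, has cost $O(\ell)$. Indeed, divide it by $N^\ell$ and then multiply $\ell$ times by $N$. Each multiplication uses one layer with $N$ copies of $\sigma(u)$ and $N$ copies of $\sigma(-u)$. In particular, fixed affine maps have cost $O(1)$.

### A.1 Proof of Theorem 3.1

We may assume $\mathcal M\neq\emptyset$ and $\varepsilon\le1$, since otherwise $\phi=0$ works. After fixed affine changes of the input and output, we may also assume
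$$S=[0,1]^D,\qquad 0\le f\le1,\qquad|\partial^{\boldsymbol\alpha}f|\le1\quad\text{for }|\boldsymbol\alpha|\le\lfloor s\rfloor .$$
Put $K=\lceil\varepsilon^{-1/s}\rceil$. Then $\mathcal M$ is covered by $O(N^2L^2)$ cubes of side $O(1/K)$.

Let $q$ be the least positive integer with
$$\delta:=N^{-q}\le\min\{\varepsilon,(K+1)^{-D}\}.$$
Both $1/\varepsilon$ and $K+1$ are bounded by fixed powers of $NL$, so $q\lesssim1+\log L/\log N\le L$. It therefore suffices to construct $\phi$ with cost $O(q+L\sqrt q)$.

**Step 1: Evaluating the Taylor polynomial at a given grid point.** Let
$$\mathcal B=\{\boldsymbol\beta\in\mathbb Z^D:\ \|K\mathbf x-\boldsymbol\beta\|_\infty<1\text{ for some }\mathbf x\in\mathcal M\}\subseteq\{0,\dots,K\}^D.$$
Each covering cube contributes $O(1)$ points, so $|\mathcal B|\lesssim N^2L^2$. The linear map $\boldsymbol\beta\mapsto\delta\sum_{j=1}^D(K+1)^{j-1}\beta_j$ has coefficients in $[0,1]$ and sends the points of $\mathcal B$ to distinct multiples of $\delta$ in $[0,1-\delta]$. Apply Proposition 3.3, rescaling the labels from $[-1,1]$ to $[0,1]$ and back. For each $|\boldsymbol\alpha|\le\lfloor s\rfloor$, this gives a network $\mu_{\boldsymbol\alpha}$ of cost $O(q+L\sqrt q)$ with
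$$\big|\mu_{\boldsymbol\alpha}(\boldsymbol\beta)-\partial^{\boldsymbol\alpha}f(\boldsymbol\beta/K)/\boldsymbol\alpha!\big|\le4\delta\qquad\text{for }\boldsymbol\beta\in\mathcal B .$$

Consider the fixed polynomial $P(\boldsymbol\xi,\mathbf u)=\sum_{|\boldsymbol\alpha|\le\lfloor s\rfloor}\xi_{\boldsymbol\alpha}\mathbf u^{\boldsymbol\alpha}$, with all variables in $[-5,5]$. By Lemma B.2, a network $\widehat P$ of cost $O(q)$ approximates it to within $O(\delta)$. Define a network on $\mathbb R^D\times\mathbb R^D$ by
$$\psi(\mathbf x,\mathbf z)=\widehat P\big((\mu_{\boldsymbol\alpha}(\mathbf z))_{\boldsymbol\alpha},\ \mathbf x-\mathbf z/K\big).$$
Since $P$ is Lipschitz on its box, (1) gives a number $\eta\lesssim\delta+K^{-s}\lesssim\varepsilon$ such that
$$|\psi(\mathbf x,\boldsymbol\beta)-f(\mathbf x)|\le\eta\qquad\text{whenever }\mathbf x\in\mathcal M,\ \boldsymbol\beta\in\mathbb Z^D,\ \|K\mathbf x-\boldsymbol\beta\|_\infty<1.\tag{2}$$

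**Step 2: Finding a grid point with given residues modulo 4.** For $v\in\{-1,\dots,3\}$, set
$$\Delta_v(u)=\operatorname{dist}(Ku,\,v+4\mathbb Z)=2T\big((Ku-v)/2\big).$$
By Lemma B.1, this has cost $O(q)$ on $[0,1]$. For $\mathbf v\in\{0,1,2,3\}^D$, define
$$\rho_{\mathbf v}(\mathbf x)=\max_j\Delta_{v_j}(x_j),\qquad\mathbf z_{\mathbf v}(\mathbf x)=\big(Kx_j+1-\Delta_{v_j-1}(x_j)\big)_{j=1}^D.$$
Suppose $\rho_{\mathbf v}(\mathbf x)<1$. Then some $\boldsymbol\beta\in\mathbf v+4\mathbb Z^D$ satisfies $\|K\mathbf x-\boldsymbol\beta\|_\infty<1$. The number $Kx_j-(\beta_j-1)$ lies in $(0,2)$ and therefore equals $\Delta_{v_j-1}(x_j)$. Hence $\mathbf z_{\mathbf v}(\mathbf x)=\boldsymbol\beta$.

**Step 3: Combining the candidates.** Set
$$\phi(\mathbf x)=\max_{\mathbf v\in\{0,1,2,3\}^D}\ \min\big\{\psi(\mathbf x,\mathbf z_{\mathbf v}(\mathbf x)),\ 2-2\rho_{\mathbf v}(\mathbf x)\big\}.\tag{3}$$
This has cost $O(q+L\sqrt q)$ on $[0,1]^D$. Fix $\mathbf x\in\mathcal M$.

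If $\rho_{\mathbf v}(\mathbf x)<1$, the term indexed by $\mathbf v$ is at most $f(\mathbf x)+\eta$, by Step 2 and (2). Otherwise it is at most $0\le f(\mathbf x)$. Thus $\phi(\mathbf x)\le f(\mathbf x)+\eta$.

Now let $\mathbf v$ be the residue of an integer point nearest to $K\mathbf x$. Then $\rho_{\mathbf v}(\mathbf x)\le1/2$. The first entry of the minimum is at least $f(\mathbf x)-\eta$, and the second is at least $1\ge f(\mathbf x)$. Thus $\phi(\mathbf x)\ge f(\mathbf x)-\eta$.

This proves the first assertion. The second follows by taking $\varepsilon=(NL)^{-2s/d}$. ∎

### A.2 Proof of Proposition 3.3

Put $m=\lceil\sqrt{J/(N^2q)}\rceil$ and $\ell=mq$. Then
$$q\le\ell\le q+\sqrt{Jq}/N\qquad\text{and}\qquad J\le N\cdot N\ell\cdot m.$$
Split $A$ into at most $N$ nonempty groups $A_i$ of consecutive points, and split each group into at most $N\ell$ nonempty blocks $A_{ij}$ of at most $m$ consecutive points. We construct $\mu$ with cost $O(\ell)$.

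**Step 1: Labels as distances.** Define the marks $w(t)=t+\delta y(t)/2\in[0,1]$. For distinct $t,t'\in A$, we have $|w(t')-t|\ge\delta/2\ge|w(t)-t|$. Therefore
$$y(t)=\frac2\delta\min_{t'\in A_{ij}}|w(t')-t|\qquad\text{for }t\in A_{ij}.\tag{4}$$

**Step 2: Blocks as orbits.** Divide $[0,1]$ into $N^{2q}$ closed intervals of length $\delta^2$. The map $G(u)=T(u/\delta^2)$ sends each of them onto $[0,1]$.

List the marks of $A_{ij}$ as $w_1,\dots,w_m$, with repetitions if necessary. Put $z_m=w_m$. For $k=m-1,\dots,1$, take one of the intervals that contains $w_k$, and choose $z_k$ in it with $G(z_k)=z_{k+1}$. Then $a_{ij}:=z_1\in[0,1]$ satisfies
$$|G^{k-1}(a_{ij})-w_k|\le\delta^2\qquad\text{for }k=1,\dots,m,$$
where $G^k$ denotes the $k$-th iterate. By (4), the function
$$\Phi(t,a)=\frac2\delta\min_{0\le k<m}|G^k(a)-t|\tag{5}$$
satisfies $|\Phi(t,a_{ij})-y(t)|\le2\delta$ for $t\in A_{ij}$.

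By Lemma B.1, $G$ has cost $O(q)$ on $[0,1]$. We evaluate (5) in $m$ stages, passing on $t$, the current iterate, and the running minimum, and we apply the factor $2/\delta$ at the end. So $\Phi$ has cost $O(mq)=O(\ell)$ on $[0,1]^2$.

**Step 3: Selecting the starting value.** Let
$$\chi(t;u,v,a)=\sigma\big(a-\sigma(u-t)-\sigma(t-v)\big).$$
For $u\le v$ and $0\le a\le\delta$, this equals $a$ if $t\in[u,v]$, and it vanishes if $\operatorname{dist}(t,[u,v])\ge\delta$. Moreover, multiplying all four arguments by $\delta$ multiplies the value by $\delta$. Define vectors in $[0,1]^3$ by
$$\boldsymbol\theta_i=(\min A_i,\ \max A_i,\ \delta),\qquad\boldsymbol\theta_{ij}=(\min A_{ij},\ \max A_{ij},\ \delta a_{ij}),$$
with $\boldsymbol\theta_{ij}=\mathbf 0$ if group $i$ has no $j$-th block. Set
$$a(t)=\delta^{-2}\sum_{j=1}^{N\ell}\chi\Big(\delta t;\ \sum_i\chi(t;\boldsymbol\theta_i)\,\boldsymbol\theta_{ij}\Big).\tag{6}$$
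Let $t\in A_{i_0j_0}$. Since the points of $A$ are $\delta$-separated, $\chi(t;\boldsymbol\theta_i)=\delta\,\mathbf 1_{i=i_0}$. The $j$-th summand in (6) is thus
$$\chi(\delta t;\delta\boldsymbol\theta_{i_0j})=\delta\,\chi(t;\boldsymbol\theta_{i_0j})=\delta^2a_{i_0j_0}\mathbf 1_{j=j_0},$$
and $a(t)=a_{i_0j_0}$.

To implement (6), compute the at most $N$ values $\chi(t;\boldsymbol\theta_i)$ in two layers and carry them along with $t$. Each summand is a network of constant width and depth in these values, with parameters in $[-1,1]$. Evaluate the summands $N$ at a time, in $\ell$ stages, keeping a running sum. The final factor $\delta^{-2}$ has cost $O(q)$. So $a(\cdot)$ has cost $O(\ell)$, and $\mu(t)=\Phi(t,a(t))$ has the required properties on $A$. ∎

### A.3 Proof of Proposition 3.2

Let $h$ be small. At most $\log^2(1/h)$ of the numbers $e^{-\sqrt n}$ exceed $h$. Hence $h^{-1}\lesssim\mathcal N(h,\mathcal M)\lesssim h^{-1}\log^2(1/h)$, and $\dim_M(\mathcal M)=1$.

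For $2\le n\le\frac14\log^2(1/h)$,
$$e^{-\sqrt{n-1}}-e^{-\sqrt n}\ge\frac{e^{-\sqrt n}}{2\sqrt n}\ge\frac{\sqrt h}{\log(1/h)}\ge h .$$
So $\mathcal M$ contains $n_h\gtrsim h^{-1}\log^2(1/h)$ points at mutual distance at least $h$. At each of them, place or omit a rescaled copy of a fixed smooth bump, with radius $h/3$ and height $c_0h^s$. For small $c_0=c_0(s)$, this gives $2^{n_h}$ functions in $\mathcal H_s([0,1]^2,1)$. Any two of them differ by $c_0h^s$ at some point of $\mathcal M$.

Suppose the constant $c$ exists, and choose $h\asymp N^{-2}$ so that $c_0h^s=3cN^{-2s}$. The $2^{n_h}$ approximating networks are then pairwise at least $cN^{-2s}$ apart in sup-norm. After padding to a common architecture, they have $O(N^2)$ parameters in $[-N^c,N^c]$. Since the depth is bounded, their values on $[0,1]^2$ are $N^{O(1)}$-Lipschitz in these parameters. Dividing the parameter space into cubes of side $N^{-O(1)}$ therefore gives $n_h\lesssim N^2\log N$. For large $N$, this contradicts $n_h\gtrsim N^2\log^2N$. ∎

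## Appendix B. Auxiliary results

### B.1 The sawtooth

**Lemma B.1.**

*(i) A continuous function $g:[0,1]\to[0,1]$ that is affine on each interval $[i/N,(i+1)/N]$ has cost $O(1)$.*

*(ii) For $\ell\in\mathbb N$, the sawtooth $T$ has cost $O(\ell)$ on $[-N^\ell,N^\ell]$.*

**Proof.** (i) The slopes of $g$ are bounded by $N$. Hence $g(u)=g(0)+\sum_{i=0}^{N-1}c_i\,\sigma(u-i/N)$ with $|c_i|\le2N\le N^2$, and the scaling rule applies.

(ii) Since $T$ is even and $2$-periodic and $T(u)\in\pm u+2\mathbb Z$, we have $T(NT(u))=T(Nu)$. Starting from $|u|/N^\ell=T(u/N^\ell)$ and applying the map $v\mapsto T(Nv)$ a total of $\ell$ times therefore gives $T(u)$. By (i), each application has cost $O(1)$. ∎

### B.2 Polynomials

**Lemma B.2.** *Fix a polynomial $P$ and a bounded box. For each $q\in\mathbb N$, a network of cost $O(q)$ approximates $P$ on the box to within $O(N^{-q})$. The constants depend only on $P$ and the box.*

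**Proof.** Let $p(u)=u(1-u)$, and let $g$ be its piecewise linear interpolant at the points $0,1/N,\dots,1$. On $[i/N,(i+1)/N]$,
$$p(u)-g(u)=\Big(u-\frac iN\Big)\Big(\frac{i+1}N-u\Big)=N^{-2}p(Nu-i)=N^{-2}p(T(Nu)).$$
The last equality holds because $T(Nu)$ is either $Nu-i$ or $1-(Nu-i)$. With $u_0=u\in[0,1]$ and $u_{k+1}=T(Nu_k)$, iteration gives
$$p(u)=\sum_{k=0}^{q-1}N^{-2k}g(u_k)+N^{-2q}p(u_q).$$
The sum has cost $O(q)$ by Lemma B.1(i), and the remainder is at most $N^{-2q}$.

For any fixed $R>0$, we have $v^2=R|v|-R^2p(|v|/R)$ on $[-R,R]$. Together with $4vw=(v+w)^2-(v-w)^2$, this yields multiplication on any fixed bounded range, with cost $O(q)$ and error $O(N^{-q})$.

Finally, evaluate $P$ by a fixed sequence of affine operations and products, and replace each product by its approximation. By induction along the sequence, every computed value is within $O(N^{-q})$ of the exact one. In particular it lies in a fixed bounded range, on which the next operation is Lipschitz and can be approximated as above. ∎
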